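# Finding the Number of Clusters without an Eigen-Gap: A Nearly-Linear Time Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph has $k$ clusters if it contains $k$ disjoint sets of low conductance but not $k+1$. Earlier work finds $k$ in nearly-linear time when the $(k+1)$th Laplacian eigenvalue exceeds the $k$-way expansion by a factor $\Omega(k)$. We show that no eigenvalue condition is needed. It suffices that the $(k+1)$-way expansion exceeds the conductance of the clusters by a factor $C\sqrt{\log s}$, where $s$ is the size of the largest cluster. This factor involves neither $k$ nor the size of the graph. The algorithm runs in nearly-linear time for every $k$, recovers each cluster, and reports only values of $k$ at which there is a gap.

## 1 Introduction

Most graph clustering algorithms must be told the number of clusters $k$, which is usually read off from a gap in the spectrum. The paper *Finding the Number of Clusters in a Graph: A Nearly-Linear Time Algorithm*, cited below as [FNC], asks how fast this can be done. Its main theorem states that $k$ can be found in $\widetilde O(m)$ time if
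$$\Upsilon_G(k)\triangleq\frac{1-\lambda_{k+1}(N_G)}{\rho_G(k)}\ge C\cdot k .$$
Here $N_G$ is the normalised adjacency matrix and $\rho_G(k)$ is the $k$-way expansion.

The eigenvalue in this condition stands in for the property that matters, namely that there are no $k+1$ disjoint sets of low conductance. It can be quadratically smaller than the quantity it replaces. For clusters shaped like grids, $\Upsilon_G(k)$ can tend to zero although the clusters are unambiguous (Section 4). We therefore work with the combinatorial gap itself.

**Theorem 1** (Informal Statement of Theorem 4). *Let $G$ have $m$ edges and contain $k$ disjoint sets, each with at most $s$ vertices and conductance at most $\phi$. Assume that among any $k+1$ disjoint sets, one has conductance at least $C\sqrt{\log s}\cdot\phi$. Then a randomised algorithm that is given only $G$ finds $k$ and the clusters in $\widetilde O(m)$ time. The same algorithm also succeeds whenever $\Upsilon_G(k)\ge C$.*

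The first assertion is the main contribution. The last one makes the theorem contain the case treated in [FNC]. Lowering the order of $\sqrt{\log s}$ in Theorem 4, even in polynomial time, would improve the approximation ratio of Arora, Rao & Vazirani (2009) for conductance (Section 4).

**Related Work.** Oveis Gharan & Trevisan (2014) studied the structure implied by a gap between consecutive expansions. The closest algorithmic work is by Sun, Zhang & Zhou (2026). Given $k$ and an $\alpha$-approximate solution, they compute near-optimal clusters under a gap $\Omega(\alpha)$, using $O(k(1+\log\alpha))$ minimum cuts. For $k=2$ this handles a gap $C\sqrt{\log n}$ in polynomial time. For general $k$, Louis & Makarychev (2014) lose a factor $O(\sqrt{\log n\log k})$ and return only $(1-\varepsilon)k$ sets. The nearly-linear time tree cut sparsifier of Agassy, Dorfman & Kaplan (2025) loses $O(\log^2n\log\log n)$. Kapralov, Kochetkova & Wrzos-Kaminska (2026) approximate $k$ in sublinear time when the clusters are spectrally well separated.

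Our main loop is a cut-matching game (Khandekar, Rao & Vazirani, 2009), analysed with matrix exponentials (Arora & Kale, 2016) and continued on both sides of each cut (Räcke, Shah & Täubig, 2014; Li, Rao & Wang, 2025). The chaining algorithms of Sherman (2009) and Kolmogorov (2023) need $n^{\varepsilon}$ flows to reach a factor $O(\sqrt{\log n})$, so we cannot use them. In their place we use a graph analogue of the bouncy particle sampler (Peters & de With, 2012; Bouchard-Côté, Vollmer & Doucet, 2018), with the hitting-set idea of Ullman & Yannakakis (1991). No lemma of [FNC] is used.

## 2 Preliminaries

### 2.1 Notation

Let $G=(V,E,w)$ be a connected loopless graph with $n$ vertices, $m$ edges and integer weights bounded by $\mathrm{poly}(n)$. We count arithmetic operations and random draws at unit cost, and $\widetilde O$ hides powers of $\log n$. "With high probability" means with probability $1-n^{-c}$ for any prescribed constant $c$.

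Write $d_u$ for the weighted degree of $u$, and set
$$d(S)=\sum_{u\in S}d_u,\qquad \partial S=w(S,V\setminus S),\qquad \partial_XS=w(S\cap X,X\setminus S),\qquad \Phi(S)=\frac{\partial S}{d(S)}.$$
Let $h(k)$ be the minimum of $\max_i\Phi(S_i)$ over disjoint nonempty sets $S_1,\dots,S_k$. The $k$-way expansion $\rho_G(k)$ is the same minimum over partitions, so $h(k)\le\rho_G(k)$.

For a function $f$ on $V$ let $\|f\|_X^2=\sum_{u\in X}d_u|f_u|^2$ and $\|f\|=\|f\|_V$. We identify quadratic forms with self-adjoint operators for this norm. A form is applied to a vector-valued function by summing over coordinates. A *Laplacian form on $X$* is a nonnegative combination of the forms $(f_u-f_v)^2$ with $u,v\in X$.

The form $\mathcal L(f)=\sum_{uv\in E}w_{uv}(f_u-f_v)^2$ has eigenvalues $\mu_i=1-\lambda_i(N_G)$. On the span of the indicators of disjoint sets of conductance at most $\phi$, we have $\mathcal L(f)\le2\phi\|f\|^2$. Hence $\mu_k\le 2h(k)$.

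Given disjoint sets $S_1,\dots,S_k$, call $Y$ *minor* if $d(Y\cap S_i)\le d(S_i)/2$ for all $i$. Among any $k+1$ disjoint sets, at least one is minor.

**Lemma 2.** *If $\Phi(S_i)\le\phi$ for all $i$, then every minor set $Y$ satisfies $\partial Y\ge(h(k+1)-2\phi)\,d(Y)$.*

*Proof.* Replace $Y$ by a nonempty subset of least conductance $\theta$. Then $\partial Y-\partial(Y\setminus S_i)\le\theta\, d(Y\cap S_i)$. Cuts satisfy $\partial(S_i\setminus Y)+\partial(Y\setminus S_i)\le\partial S_i+\partial Y$, so
$$\partial(S_i\setminus Y)\le\phi\, d(S_i)+\theta\, d(Y\cap S_i)\le(2\phi+\theta)\,d(S_i\setminus Y).$$
The sets $Y,S_1\setminus Y,\dots,S_k\setminus Y$ show that $h(k+1)\le2\phi+\theta$. ∎

If the $S_i$ form a partition, so do these $k+1$ sets. The same proof therefore gives
$$h(k+1)\ge\rho_G(k+1)-2\rho_G(k).\tag{1}$$

### 2.2 Fair Cuts

Let $\Delta_u$ be the number of edges at $u$, and $m_X=\sum_{u\in X}\Delta_u$. The *length* of a path is the sum of $\Delta_u$ over its vertices. We use the fair cut/flow theorem for $G[X]$ with a source and a sink attached.

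**Lemma 3** (Li, Nanongkai, Panigrahi & Saranurak, 2023; Li & Li, 2025). *Let $\alpha=1+\eta<2$. Let $\sigma^+,\sigma^-\ge0$ be rational functions on $X$ with polynomially bounded values and common denominator. In time $\widetilde O(m_X\,\mathrm{poly}(1/\eta))$, a procedure $\mathrm{Flow}(\sigma^+,\sigma^-)$ finds with high probability a set $Y\subseteq X$ and a feasible flow in $G[X]$ such that:*

- *every $u$ sends at most $\sigma_u^+$ and absorbs at most $\sigma^-_u$;*
- *every $u\notin Y$ sends at least $\sigma^+_u/\alpha$, and every $u\in Y$ absorbs at least $\sigma^-_u/\alpha$;*
- *every edge $e$ from $Y$ to $X\setminus Y$ carries at least $w_e/\alpha$ in that direction.*

The output can be checked, so we repeat the call until it is correct. Dynamic trees (Sleator & Tarjan, 1983) decompose the flow into $O(m_X)$ simple paths, discarding cycles. In $\widetilde O(m_X)$ total time they give each path's endpoints, amount, length and first marked vertex, and also the sum of any chosen subfamily of paths.

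Flow conservation on a set $Z$ gives
$$\begin{aligned}w(Z,X\setminus Y)+\sigma^-(Z)&\le\alpha\big(\sigma^+(Z)+w(Z,Y\setminus Z)\big)&&\text{for }Z\subseteq Y,\\ w(Z,Y)+\sigma^+(Z)&\le\alpha\big(\sigma^-(Z)+w(Z,X\setminus(Y\cup Z))\big)&&\text{for }Z\subseteq X\setminus Y.\end{aligned}\tag{2}$$

## 3 Algorithm

Clusters may group into larger clusters, so several values of $k$ can have a gap, also under the hypothesis of [FNC]. The algorithm therefore returns a list.

**Theorem 4** (Formal Statement of Theorem 1). *For every constant integer $\gamma\ge3$ there are a constant $C$ and a randomised algorithm as follows. Given $G$, it runs in $\widetilde O(m)$ time and outputs a list of integers $j\ge2$, each with disjoint nonempty sets $T_1,\dots,T_j$. With high probability:*

1. *Every entry satisfies $h(j+1)\ge\gamma\max_i\Phi(T_i)\ge\gamma\,h(j)$.*
2. *Let $2\le k<n$, let $S_1,\dots,S_k$ be disjoint nonempty sets of at most $s$ vertices each, and let $\phi_0=\max_i\Phi(S_i)$. Suppose that*
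$$h(k+1)\ge C\sqrt{\ln 2s}\cdot\phi_0\qquad\text{or}\qquad\mu_{k+1}\ge C\phi_0 .\tag{3}$$
*Then $k$ is in the list. After relabelling, its sets satisfy, for every $i$,*
$$\Phi(T_i)\le32\phi_0,\qquad d(T_i\triangle S_i)=O\!\left(\frac{\phi_0}{h(k+1)}\right)d(S_i).$$

**Remark 1.** By part 1 the list has $O(\log n)$ entries. If (3) holds and no other $j\ge2$ has $h(j+1)\ge\gamma h(j)$, then the output is exactly $k$. Connectivity is used only to ensure $\phi_0>0$. When $\phi_0=0<h(k+1)$, the answer is the number of components.

**Remark 2.** The sets $S_i$ need not cover $V$. Taking an optimal partition and using (1), condition (3) follows from $\rho_G(k+1)\ge(C+2)\sqrt{\ln 2n}\,\rho_G(k)$. It also follows from $\Upsilon_G(k)\ge C$.

There are three ingredients. Section 3.1 identifies cuts that can be made repeatedly without harming any cluster. Section 3.2 gives a procedure that either makes such a cut or mixes a piece of the graph. Section 3.3 repeats it until every piece holds exactly one cluster.

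We fix the following parameters, with no attempt to optimise constants:
$$\delta=2^{-60},\quad\kappa=\frac{\delta^2}{200},\quad\varepsilon=\frac{\kappa}{2^{10}},\quad R=\Big\lceil\frac{\ln d(V)}{\delta\varepsilon}\Big\rceil,\quad\alpha=1+\frac1{4R}.$$
Thus $R=O(\log n)$ and $\alpha^{2R}<2$.

### 3.1 Safe Cuts of $G$

**Definition 5.** A split of $X$ into two sides, one possibly empty, is *$\tau$-safe* if the following holds. For every $Z$ contained in one side, with $X'$ denoting the other side,
$$w(Z,X')\le\alpha\big(\tau\, d(Z)+w(Z,V\setminus(X'\cup Z))\big).$$

By (2), $\mathrm{Flow}$ produces a $\tau$-safe split whenever $\sigma^+,\sigma^-\le\tau d$.

We also use trimming (Saranurak & Wang, 2019), in the fair-cut form that appears in Sun, Zhang & Zhou (2026). The procedure $\mathrm{Trim}(X,\theta)$ calls $\mathrm{Flow}$ with $\sigma^+_u=w(u,V\setminus X)$ and $\sigma^-_u=\theta d_u$, and returns $T=X\setminus Y$. By (2),
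$$w(Z,V\setminus T)\le\alpha\big(\theta\, d(Z)+w(Z,T\setminus Z)\big)\qquad\text{for }Z\subseteq T,\tag{4}$$
$$w(Z,T)+\theta\, d(Z)\le\alpha\, w(Z,V\setminus(T\cup Z))\qquad\text{for }Z\subseteq X\setminus T.\tag{5}$$
So this split is $\theta$-safe and $\partial T\le2\theta\, d(T)$. Moreover, every nonempty subset of $X\setminus T$ has conductance greater than $\theta/2$.

The next lemma shows that the damage done to a cluster does not grow with the number of cuts.

**Lemma 6.** *Let $S_1,\dots,S_k$ be disjoint with $\Phi(S_i)\le\phi$, and suppose that $\Lambda\triangleq h(k+1)-2\phi\ge8\tau\ge64\phi$. Start with the single piece $V$ and perform at most $2R$ steps. In each step, every piece $X$ is either split $\tau$-safely or replaced by $\mathrm{Trim}(X,8\phi)$. Then at all times, every $S_i$ meets some piece in a set $K_i$, called its core, with*
$$d(K_i)\ge\tfrac{15}{16}d(S_i),\qquad\Phi(K_i)\le4\phi.$$

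*Proof.* Fix $S=S_i$. We show by induction that its core $K$, initially $S$, satisfies
$$\partial K\le3\phi\, d(S),\qquad d(S\setminus K)\le4\phi\, d(S)/\Lambda.\tag{6}$$
These bounds imply the claim. Suppose a step splits $K$ into $K'$ and $Z$ with $d(Z)\le d(K')$. Safety gives $w(Z,K')\le\alpha(\tau\, d(Z)+w(Z,V\setminus K))$. Hence
$$\partial K'\le\alpha(\partial K+\tau\, d(Z)),\qquad\partial Z\le3\,\partial K+2\tau\, d(Z).$$
Applying the first inequality to all steps so far yields
$$\partial K'\le2\big(\phi\, d(S)+\tau\, d(S\setminus K')\big).\tag{7}$$

The set $Z$ is minor, so Lemma 2 and the second inequality give $d(Z)\le6\,\partial K/\Lambda$. Therefore $d(S\setminus K')\le22\phi\, d(S)/\Lambda\le d(S)/2$, and $S\setminus K'$ is minor too. By Lemma 2 and (7),
$$\Lambda\, d(S\setminus K')\le\partial S+\partial K'\le3\phi\, d(S)+2\tau\, d(S\setminus K').$$
Since $\tau\le\Lambda/8$, this gives the second bound in (6) for $K'$, and (7) then gives the first. Finally $\Phi(K')\le4\phi$, so trimming cannot discard $K'$. ∎

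### 3.2 The SplitOrMix Procedure

Suppose that a piece $X$ is embedded in $\mathbb R^D$. We want to connect vertices that are far apart in the embedding while sending little traffic across each cut. One flow moves mass along only one coordinate. We combine $D$ flows by means of a random process.

**The particle process.** Let $p$ be a positive probability vector on $X$. Let $F_{uv}=-F_{vu}\in\mathbb R^D$ satisfy
$$\sum_vF_{uv}=p_ua_u,\qquad|a_u|\le1.$$
Write $a_u=|a_u|\hat a_u$ with $|\hat a_u|=1$, and $z_\pm=\max\{\pm z,0\}$. A particle has a position $u\in X$ and a velocity $g\in\mathbb R^D$. Initially $u_0\sim p$ and $g_0\sim N(0,I)$ are independent. In continuous time, the particle

- moves from $u$ to $v$ at rate $\langle F_{uv},g\rangle_+/p_u$, and
- reflects $g$ to $g-2\langle g,\hat a_u\rangle\hat a_u$ at rate $\langle a_u,g\rangle_-$.

**Lemma 7.** *The process is stationary, and the expected number of moves across $\{u,v\}$ in time $t$ is at most $t|F_{uv}|$.*

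*Further, let $y:X\to\mathbb R^D$ satisfy $|y_u|\le1$, let $t\ge1$, and let $r$ be uniform in $[0,t]$. Let $K_1,K_2,\dots$ be disjoint sets of at most $s$ vertices each, and let $\zeta$ be the probability that no $K_i$ contains both $u_0$ and $u_t$. Then*
$$\sqrt{6\,\mathbb E|y(u_0)-y(u_r)|^2}\ \ge\ \sum_up_u\langle a_u,y_u\rangle-\frac{1+\sqrt{2\ln2s}}t-5\sqrt\zeta .$$

*Proof.* The norm $|g|$ is conserved, and the rates are bounded for each value of $|g|$. So stationarity follows from the balance equation. Reflections preserve Gaussian measure and negate $\langle a_u,g\rangle$. Relative to the Gaussian density, the flux out of $(u,g)$ and the flux into it are therefore
$$\sum_v\langle F_{uv},g\rangle_++p_u\langle a_u,g\rangle_-\qquad\text{and}\qquad\sum_v\langle F_{uv},g\rangle_-+p_u\langle a_u,g\rangle_+ .$$
Their difference is $\langle\sum_vF_{uv}-p_ua_u,g\rangle=0$. The rate of moves across $\{u,v\}$ is then $\mathbb E|\langle F_{uv},g\rangle|\le|F_{uv}|$.

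For the second claim we estimate $I=\langle g_t-g_0,y(u_0)\rangle$ in two ways. The drift of the velocity is $\xi a_u$, where $\xi=2\langle\hat a_u,g\rangle_-^2$. Given the current position, $\xi$ has mean $1$ and second moment $6$. By Cauchy–Schwarz,
$$\frac{\mathbb EI}t=\mathbb E\big[\xi_r\langle a(u_r),y(u_0)\rangle\big]\ge\sum_up_u\langle a_u,y_u\rangle-\sqrt{6\,\mathbb E|y(u_0)-y(u_r)|^2}.\tag{8}$$

Let $K(u)$ be the set $K_i$ containing $u$, or $\{u\}$ if there is none. If some $K_i$ contains both $u_0$ and $u_t$, then
$$I\le|\langle g_0,y(u_0)\rangle|+\max_{v\in K(u_t)}|\langle g_t,y_v\rangle|.$$
By stationarity $g_t$ is a standard Gaussian independent of $u_t$. So the right side has mean at most $1+\sqrt{2\ln2s}$.

On the remaining event we use $I\le J$, where $J$ is the total length of the velocity jumps in $[0,t]$. The compensator of $J$ is at most $\int_0^t\xi$, which has $L^2$ norm at most $\sqrt6\,t$. The martingale part has variance at most $t\,\mathbb E[4\langle\hat a_u,g\rangle_-^3]\le4t$. Thus $\mathbb EJ^2\le25t^2$, and
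$$\mathbb EI\le1+\sqrt{2\ln2s}+5t\sqrt\zeta .$$
Comparing this with (8) proves the lemma. ∎

**The procedure.** Let $D=\Theta(\log n)$. Call $x:X\to\mathbb R^D$ *admissible* if $\sum_{u\in X}d_ux_u=0$ and $\sum_j|x_u^j|\ge\frac12\sqrt D\,|x_u|$ for all $u$. Below, $\tau$ and $t$ are powers of two, $\tau$ and $1/\tau$ are at most $\mathrm{poly}(n)$, and $1\le t=O(\sqrt{\log n})$.

**Lemma 8.** *There are an absolute constant $C_0$ and a procedure $\mathrm{SplitOrMix}(X,x,\tau,t)$ as follows. For admissible $x$ it takes expected time $\widetilde O(m_X)$. It returns a $\tau$-safe split of $X$ and a Laplacian form $\mathcal E_X$ on $X$ whose operator can be applied in $\widetilde O(m_X)$ time. With high probability:*

*(a) $\mathcal E_X(f)\le9\|f\|_X^2$ for all $f$.*

*(b) $\mathcal E_X(\mathbf 1_S)\le C_0(t/\tau)\,\partial_XS+\varepsilon\, d(S\cap X)$ for all $S$.*

*(c) Let $U_X$ be the union of the sides of volume at most $(1-\delta)d(X)$. Suppose that $X$ contains disjoint sets $K_i$ with*
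$$d\big(X\setminus\textstyle\bigcup_iK_i\big)\le\delta\, d(X),\qquad\partial_XK_i\le\delta(\tau/t)\,d(K_i).\tag{9}$$
*Suppose also that one of the following holds:*

- *(c1) every $K_i$ has at most $s$ vertices, and $t\ge C_0\sqrt{\ln2s}$;*
- *(c2) $\|x-\bar x\|_X\le\delta\|x\|_X$ for some $\bar x$ that is constant on every $K_i$.*

*Then*
$$\mathcal E_X(x)+\|x\|_{U_X}^2\ge\delta\|x\|_X^2.\tag{10}$$

*Proof.* If $x=0$, return the trivial split and the zero form. Otherwise let $p_u=d_u/d(X)$, and scale $x$ so that $\mathbb E_p|x|^2=1$. Call a split *balanced* if both sides have $p$-measure at least $\delta$. Returning a safe balanced split with $\mathcal E_X=0$ meets all requirements, because then $U_X=X$. Every call to $\mathrm{Flow}$ below has $\sigma^\pm\le\tau d$, so its split is safe.

*Step 1: concentrated embeddings.* Suppose that $\mathbb E_p|x|\le1/8$. Let $A=\{|x|\ge1/2\}$ and $B=\{|x|\le1/4\}$. Then $p(A)\le1/4$, $p(B)\ge1/2$ and $\|x\|_A^2\ge\frac34d(X)$.

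Call $\mathrm{Flow}(\frac\tau2d\mathbf 1_A,\tau d\mathbf 1_B)$. Comparing absorption in $Y$ with the total supply gives $p(B\cap Y)\le1/4$. Hence $p(Y)\le3/4$ and $Y\subseteq U_X$. Return this split and
$$\mathcal E_X(f)=\frac1\tau\sum_{\text{paths }P}\mathrm{amount}(P)\,\big(f_{\mathrm{start}(P)}-f_{\mathrm{end}(P)}\big)^2.$$
The vertex constraints give (a), and the edge capacities give (b). Every $u\in A\setminus Y$ sends at least $\tau d_u/4$ to points at distance at least $|x_u|/2$. So the left side of (10) is at least $\|x\|_A^2/16$, which suffices.

*Step 2: one flow per coordinate.* Now assume $\mathbb E_p|x|>1/8$, and let $f^j=\sqrt D\,x^j$. After changing signs of coordinates, each $A_j=\{f^j>0\}$ has measure at most $1/2$. Call $\mathrm{Flow}(\frac\tau4d\mathbf 1_{A_j},\tau d\mathbf 1_{X\setminus A_j})$ and let $Y_j$ be the resulting set. As in Step 1, $p(Y_j)\le3/4$. If $p(Y_j)\ge\delta$ for some $j$, return that balanced split.

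Otherwise give each path $P$ of the $j$th flow the *weight* $\omega_P=\mathrm{amount}(P)/(\tau\, d(X)D)$ and the *gain* $\omega_P(f^j_{\mathrm{start}(P)}-f^j_{\mathrm{end}(P)})$. Since $f^j$ has mean zero and $x$ is admissible, the total gain is at least
$$\frac1{8D}\sum_j\mathbb E_p\big[f^j\mathbf 1_{A_j\setminus Y_j}\big]\ge\frac18\Big(\frac1{2D}\sum_j\mathbb E_p|f^j|-\sqrt\delta\Big)\ge\frac18\Big(\frac1{32}-\sqrt\delta\Big)\ge2^{-9}.$$
By Cauchy–Schwarz and the vertex constraints, paths of total weight $\omega$ have gain at most $2\sqrt\omega$.

Put $c=2^{-22}$. Let $\ell$ be the largest integer such that the paths of length at least $\ell$ have total weight at least $c$. It exists by the last two bounds, and $\ell\le m_X$. Call a path *long* if its length is at least $\ell$, and *short* if its length is at most $\ell$. The paths that are not short have gain at most $2\sqrt c=2^{-10}$.

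Define $F_{uv}\in\mathbb R^D$ as follows. Its $j$th coordinate is the net amount sent from $u$ to $v$ by the short paths of flow $j$, divided by $\tau\, d(X)\sqrt D$. Define $a_u$ by $p_ua_u=\sum_vF_{uv}$. Then
$$|F_{uv}|\le\frac{w_{uv}}{\tau\, d(X)},\qquad|a_u|\le1,\qquad\mathbb E_p\langle a,x\rangle\ge2^{-10},\tag{11}$$
since the last expression equals the gain of the short paths.

Under (9) and (c2) this point is never reached. Indeed, (9) and (11) give $|\sum_{u\in K_i}p_ua_u|\le\delta\, p(K_i)$. Split $\mathbb E_p\langle a,x\rangle$ into the part outside $\bigcup K_i$ and the contributions of $x-\bar x$ and $\bar x$ inside. These are at most $\sqrt\delta$, $\delta$ and $2\delta$, which contradicts (11).

*Step 3: hubs.* The long paths let us summarise $X$ by few vertices, so that few particles are needed. Make each $u$ a *hub* independently with probability $\min\{1,\Theta(\log n)\Delta_u/\ell\}$. With high probability every long path contains a hub, and the number of hubs is $H=O(m_X\log n/\ell)$. Resample until both hold.

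Let $q_u\le p_u$ be the weight of the long paths starting at $u$. The set $B=\{u:q_u\ge cp_u/2\}$ has $p(B)\ge c/2$. Call $\mathrm{Flow}(\frac{c^2}{16}\tau d,\frac c2\tau d\mathbf 1_B)$. Its set $Y$ satisfies $p(B\cap Y)\le c/4$, so $p(X\setminus Y)\ge c/4$. If $p(Y)\ge\delta$, return this balanced split.

Otherwise, forward whatever $v\in B$ absorbs along the long paths starting at $v$, in proportion to their weights, as far as their first hubs. A long path $P$ then carries at most $\mathrm{amount}(P)/D$. So the two stages together have congestion at most $2$.

For $u\notin Y$, let $\pi_u$ be the distribution of the hub reached by the flow from $u$. Each such $u$ sends $\Omega(\tau d_u)$. Hence, for every $S$,
$$\sum_{u\notin Y}d_u\Pr_{z\sim\pi_u}[S\text{ separates }u\text{ and }z]=O(\partial_XS/\tau).\tag{12}$$
Let $b_z=\sum_{u\notin Y}d_u\pi_u(z)$. When $b_z>0$, let $\nu_z$ be the distribution $\nu_z(u)=d_u\pi_u(z)/b_z$ on $X\setminus Y$. Put
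$$e_{zz'}(f)=\mathbb E_{v\sim\nu_z,\,v'\sim\nu_{z'}}(f_v-f_{v'})^2,\qquad\mathcal E_1=\sum_zb_z\,e_{zz}.$$
Call a hub $z$ *heavy* if $b_z\ge\delta\, d(X)/H$.

*Step 4: particles.* One trial runs the particle process until a uniform time $r\in[0,t]$. If $u_0,u_r\notin Y$, it draws $z\sim\pi_{u_0}$ and $z'\sim\pi_{u_r}$. The trial is *good* if both hubs are drawn and are heavy. By stationarity this has probability at least $1-4\delta$. A good trial outputs the form $d(X)e_{zz'}$, and any other trial outputs $0$.

Let $\mathcal E_2$ be the average of $N=\Theta(H\log n)$ independent trials, and let $\bar{\mathcal E}_2$ be its expectation. Return the trivial split and $\mathcal E_X=\mathcal E_1+\mathcal E_2$.

For the analysis, extend a trial by drawing $v\sim\nu_z$ and $v'\sim\nu_{z'}$. On good trials, the laws of $v$ and $v'$ are dominated by $p$. The pairs $(u_0,v)$ and $(u_r,v')$ each contribute at most $\mathcal E_1(f)/d(X)$ in expected squared difference of $f$. The pair $(v,v')$ contributes exactly $\bar{\mathcal E}_2(f)/d(X)$.

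*Proof of (a).* Both $\mathcal E_1$ and $\bar{\mathcal E}_2$ have norm at most $4$. Since $\nu_z(u)\le d_u/b_z$, each trial has norm at most $4H/\delta$. The matrix Bernstein inequality (Tropp, 2012) gives $\|\mathcal E_2-\bar{\mathcal E}_2\|\le\varepsilon$ with high probability.

*Proof of (b).* By (12), $\mathcal E_1(\mathbf 1_S)=O(\partial_XS/\tau)$. By Lemma 7 and (11), $S$ separates $u_0$ from $u_r$ with probability at most $t\,\partial_XS/(\tau\, d(X))$. Following the sequence $v,u_0,u_r,v'$ gives $\bar{\mathcal E}_2(\mathbf 1_S)\le2\mathcal E_1(\mathbf 1_S)+t\,\partial_XS/\tau$. Sampling adds at most $\varepsilon\, d(S\cap X)$.

*Proof of (c).* Only (c1) remains. Let $y_u$ be the projection of $2^{-10}x_u$ onto the unit ball. Then $|y_u-2^{-10}x_u|\le2^{-22}|x_u|^2$, so (11) gives $\mathbb E_p\langle a,y\rangle\ge\beta\triangleq2^{-21}$.

By (9), the particle starts outside $\bigcup K_i$ with probability at most $\delta$. By (9), (11) and Lemma 7, its expected number of exits from the sets $K_i$ is at most $\delta$. So $\zeta\le2\delta$. For $C_0\ge12/\beta$, Lemma 7 now yields $\mathbb E|y(u_0)-y(u_r)|^2\ge\beta^2/24$.

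Trials that are not good contribute at most $16\delta$ to this expectation. Distances under $x$ dominate those under $y$. The triangle inequality along $u_0,v,v',u_r$ therefore gives
$$6\,\mathcal E_1(x)+3\,\bar{\mathcal E}_2(x)\ge\beta^2d(X)/32.$$
Thus $\mathcal E_X(x)\ge(\beta^2/192-\varepsilon)\,d(X)\ge\delta\|x\|_X^2$.

*Running time.* Steps 1–3 use at most $D+1$ calls to $\mathrm{Flow}$. Sampling the next event of a particle at $u$ costs $O(D\Delta_u)$. A vertex with $\Delta_u>\ell$ lies on no short path, so a particle there does nothing. The start and the reflections thus cost $O(D\ell t)$ in expectation.

Each flow has value at most $\tau\, d(X)$, and short paths have length at most $\ell$. Hence $\sum_u\Delta_u\sum_v|F_{uv}|\le2\ell\sqrt D$, and by Lemma 7 the moves cost $\widetilde O(\ell)$ in expectation. All trials together cost $\widetilde O(N\ell)=\widetilde O(m_X)$.

Finally, $e_{zz'}(f)=\nu_z(f^2)+\nu_{z'}(f^2)-2\nu_z(f)\nu_{z'}(f)$, and $\pi$ is a product of two matrices with $\widetilde O(m_X)$ nonzero entries. So $\mathcal E_X$ can be applied in $\widetilde O(m_X)$ time. ∎

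### 3.3 The Main Algorithm and the Proof of Theorem 4

A *run* has parameters $\phi$ and $t$. It sets $\tau=C_1t\phi$ and $\psi=512\gamma\phi$, where $C_1=C_1(\gamma)$ is a sufficiently large power of two. It maintains a family $\mathcal P$ of disjoint pieces and a form $M$. Let $\mathcal V$ be the space of functions that vanish outside the pieces and have $d$-weighted mean zero on each piece. Let $M_{\mathcal V}$ be the restriction of $M$ to $\mathcal V$.

For the second alternative in (3) we use a fixed form $\mathcal E_0\preceq I$ with
$$\mathcal L(\mathcal L+\tau I)^{-1}\preceq\mathcal E_0\preceq\mathcal L(\mathcal L+\tau I)^{-1}+\varepsilon I.$$
The solver of Spielman & Teng (2014) provides, with high probability, a self-adjoint operator between $(1-\varepsilon)\tau(\mathcal L+\tau I)^{-1}$ and $\tau(\mathcal L+\tau I)^{-1}$ that is built and applied in $\widetilde O(m)$ time. We subtract it from $I$.

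**Algorithm 1:** $\mathrm{Run}(\phi,t)$

1. Set $\mathcal P=\{V\}$ and $M=0$.
2. Repeat $R$ times:
   - Let $Q=(I-M_{\mathcal V}/(2R^2))^{R^2}$. Draw independent standard Gaussian elements $g^1,\dots,g^D$ of $\mathcal V$, and set $x^j=Qg^j/\sqrt D$. Reject if $x$ is not admissible on some piece.
   - Call $\mathrm{SplitOrMix}(X,x,\tau,t)$ for every $X\in\mathcal P$. Put $\mathcal E=\frac1{11}\big(\mathcal E_0+\sum_X(\mathcal E_X+\|\cdot\|_{U_X}^2)\big)$.
   - Reject if $\mathcal E(x)<\kappa\|x\|^2$. Otherwise add $\mathcal E$ to $M$.
   - Apply the returned splits, replace each side $X'$ by $\mathrm{Trim}(X',8\phi)$, and drop empty sets.
3. Let $V_0=V\setminus\bigcup\mathcal P$. Accept $\mathcal P$ if $|\mathcal P|\ge2$ and $\mathrm{Trim}(V_0,\psi)=\emptyset$.

The main algorithm performs a run for all powers of two $\phi\in[1/d(V),1/32]$ and $t\in[1,2C_0\sqrt{\ln2n}]$. For each number $j$ of pieces accepted in some run, it outputs $j$ and the pieces of such a run with the smallest $\phi$.

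**Lemma 9.** *With high probability the following holds if a run reaches line 3. Every final piece $T$ has $\Phi(T)\le16\phi$, and every $Y\subseteq T$ with $d(Y)\le d(T)/2$ has $\partial Y\ge\psi\, d(Y)$.*

*Proof.* The first claim follows from (4). For the second, let $W=\exp(-M_{\mathcal V})$. Lemma 8(a) gives $0\preceq\mathcal E\preceq I$ in every round. Hence $\|M\|\le R$ and $W/2\preceq Q^2\preceq W$.

Consider the functionals $f_u$, the functionals $f_u-f_v$, and the inner products with an eigenbasis of $\mathcal E_0$. There are $O(n^2)$ of them, and they are fixed before $x$ is drawn. By Gaussian concentration, with high probability each has squared norm on $x$ within a factor $2$ of its mean, and $x$ is admissible. The forms $\mathcal E$ and $\|\cdot\|^2$ are nonnegative combinations of the squares of these functionals. So, although $\mathcal E$ depends on $x$, a round that does not reject satisfies
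$$\operatorname{tr}(W\mathcal E_{\mathcal V})\ge\tfrac12\mathcal E(x)\ge\tfrac\kappa2\|x\|^2\ge\tfrac\kappa8\operatorname{tr}W.$$

By the Golden–Thompson inequality and $e^{-z}\le1-z/2$ on $[0,1]$, adding $\mathcal E$ multiplies $\operatorname{tr}W$ by at most $1-\kappa/16$. Splitting and trimming replace $\mathcal V$ by a subspace, which by interlacing does not increase $\operatorname{tr}W$. At the end $\operatorname{tr}W\le ne^{-\kappa R/16}$, and therefore
$$M(f)\ge\tfrac{\kappa R}{32}\|f\|^2\qquad\text{for all }f\in\mathcal V.\tag{13}$$

Whenever a vertex lies in $U_X$, the volume of its piece shrinks by a factor $1-\delta$. This happens at most $\varepsilon R$ times. With Lemma 8(b) and $\mathcal E_0(\mathbf 1_S)\le\partial S/\tau+\varepsilon\, d(S)$, we get
$$M(\mathbf 1_S)\le R\Big(\frac{C_0}{C_1\phi}\,\partial S+\varepsilon\, d(S)\Big)\qquad\text{for all }S.\tag{14}$$

Take $f=\mathbf 1_Y-\frac{d(Y)}{d(T)}\mathbf 1_T\in\mathcal V$. Then $\|f\|^2\ge d(Y)/2$ and $M(f)\le2M(\mathbf 1_Y)+2\frac{d(Y)}{d(T)}M(\mathbf 1_T)$. By (13) and (14),
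$$\frac\kappa{64}\,d(Y)\le\frac{2C_0}{C_1\phi}\big(\partial Y+16\phi\, d(Y)\big)+4\varepsilon\, d(Y).$$
As $4\varepsilon=\kappa/256$, the claim follows for $C_1$ large enough. ∎

*Proof of Theorem 4.* **Part 1.** Suppose a run accepts $T_1,\dots,T_j$. Let $Y\subseteq T_i$ with $d(Y)\le d(T_i)/2$. By (4), $\partial Y\le16\phi\, d(Y)+3w(Y,T_i\setminus Y)$. By Lemma 9 the first term is at most $\partial Y/2$, so $\partial Y\le6w(Y,T_i\setminus Y)$.

Among any $j+1$ disjoint nonempty sets, some set $A$ contains at most half the volume of every $T_i$. For this set,
$$\sum_i\partial(A\cap T_i)\le6\,\partial A,\qquad\partial(A\cap V_0)\le\partial A+\sum_i\partial(A\cap T_i)\le7\,\partial A.$$
Line 3 and (5) give $\partial(A\cap V_0)\ge\psi\, d(A\cap V_0)/2$. Together with Lemma 9 this gives $\psi\, d(A)\le20\,\partial A$. Hence $h(j+1)\ge\psi/20\ge16\gamma\phi\ge\gamma\max_i\Phi(T_i)$.

**Part 2.** Consider the run with $\phi\in[\phi_0,2\phi_0)$. Under the first alternative in (3), take the least power of two $t\ge C_0\sqrt{\ln2s}$. Under the second, take $t=1$. Recall that $h(k+1)\ge\mu_{k+1}/2$. So for $C$ large, in both cases $\Lambda=h(k+1)-2\phi\ge8\tau$, and Lemma 6 applies throughout the run.

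Let $X$ be a piece at the start of a round, and let $X^\circ$ be $X$ with its cores removed. This set is minor, so
$$\Lambda\, d(X^\circ)\le\partial X+\sum_{K_i\subseteq X}\partial K_i\le20\phi\, d(X).$$
For $C_1\ge4/\delta$, the cores in $X$ therefore satisfy (9).

We next show that no round rejects. Under the first alternative, (c1) holds for every piece, and (10) gives $\mathcal E(x)\ge\delta\|x\|^2/11$.

Under the second alternative we are done if $\mathcal E_0(x)\ge\delta^2\|x\|^2/16$, so assume otherwise. Let $\Pi$ project onto the first $k$ eigenvectors of $\mathcal L$, and let $\Pi'$ project onto the span of the $\mathbf 1_{S_i}$. Since $\mu_{k+1}\ge\tau$, we have $\|x-\Pi x\|^2\le2\mathcal E_0(x)\le\delta^2\|x\|^2/8$. As in the structure theorem of Peng, Sun & Zanetti (2017), $\|(I-\Pi)\Pi'\|^2\le2\phi/\mu_{k+1}\le\delta^2/8$. The two projections have equal rank, so the same bound holds for $\|\Pi-\Pi'\|^2$. Thus $\|x-\Pi'x\|^2\le\delta^2\|x\|^2/2$. The pieces satisfying (c2) with $\bar x=\Pi'x$ then carry at least half of $\|x\|^2$, and $\mathcal E(x)\ge\delta\|x\|^2/22$.

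The run therefore reaches line 3. A final piece has conductance at most $16\phi<\Lambda$, so it is not minor and contains a core. It cannot contain two cores, because the smaller one would violate Lemma 9. Every core lies in a piece, so there are exactly $k$ pieces. The set $V_0$ is minor and $2\psi<\Lambda$, so $\mathrm{Trim}(V_0,\psi)$ is empty. The run accepts.

The sets $T_i$ output for $k$ come from a run whose parameter is at most $\phi$. Hence $\Phi(T_i)\le32\phi_0$, and none of them is minor. After relabelling, $T_i$ contains more than half the volume of $S_i$. Both $T_i\setminus S_i$ and $S_i\setminus T_i$ are then minor, so
$$\Lambda\, d(T_i\triangle S_i)\le2(\partial T_i+\partial S_i)\le66\phi_0\, d(S_i)+64\phi_0\, d(T_i\triangle S_i).\tag{15}$$
This gives the stated error bound.

**Running time and success probability.** There are $\widetilde O(1)$ runs of $O(\log n)$ rounds each. The form $M$ is stored as a sum, so $x$ is computed in $\widetilde O(m)$ time. The pieces are disjoint, so the other operations of a round take expected time $\widetilde O(m)$. A union bound covers all the high-probability events. To bound the time in the worst case, we stop at twice the expected bound and restart, at most $O(\log n)$ times. ∎

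## 4 Examples

We report no experiments. Two constructions show the scope of Theorem 4.

**Clusters missed by the spectral condition.** Place $k\ge2$ copies of the $\sqrt s\times\sqrt s$ grid in a row. Join consecutive copies along $b=\lfloor c\sqrt{s/\log s}\rfloor$ of their rows, for a small constant $c$. Each copy has conductance $\Theta(b/s)$. Minor sets have conductance $\Omega(s^{-1/2})$ by grid isoperimetry, so $h(k+1)=\Omega(s^{-1/2})$. Theorem 4 thus applies for every $k$ and all large $s$.

On the other hand, two disjoint tent functions inside each copy give $\mu_{k+1}=O(1/s)$. By (15), one part of an optimal partition nearly coincides with the first copy. Its boundary has $O(b)$ edges, so it contains a whole column of the first copy and avoids a whole column of the second. It therefore cuts all $b$ joining rows. Hence $\rho_G(k)=\Omega(b/s)$ and $\Upsilon_G(k)=O(1/b)$, which tends to zero.

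**The factor $\sqrt{\log s}$.** Suppose a polynomial-time algorithm had the guarantees of Theorem 4 with $C\sqrt{\ln2s}$ replaced by $\Gamma(s)>1$. Let $G'$ be a graph on $s$ vertices with conductance $\theta$. Take two copies of $G'$, join the two copies of each vertex $u$ by an edge of weight $\phi d_u$, and scale the weights to integers. Each copy has conductance $\phi_0=\phi/(1+\phi)$.

- Suppose $\theta\ge\Gamma(s)\phi$. Then $h(3)\ge\theta/(1+\phi)\ge\Gamma(s)\phi_0$, so $2$ is listed. Consider a set occupying volume fractions $a_1\ge a_2$ of the copies, with $a_1+a_2\le1$. Its boundary is at least $2\theta a_2+\phi(a_1-a_2)\ge\phi(a_1+a_2)$ times the volume of $G'$. So one of the two listed sets has conductance at least $\phi_0$.
- Suppose $\theta\le\phi$. Splitting one copy shows $h(3)\le2\phi_0$. By part 1, if $2$ is listed, both of its sets have conductance less than $\phi_0$.

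Trying all powers of two for $\phi$ thus approximates $\theta$ within $O(\Gamma(s))$. Any $\Gamma(s)=o(\sqrt{\log s})$ would improve the Arora–Rao–Vazirani ratio. This argument uses part 1, so it does not apply to algorithms that may report a gap where none exists.
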